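# Global Controllability and Adaptive Pose Tracking of Cable-Driven Parallel Robots with Ideal Cables and Bounded Tensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which six degree-of-freedom cable-driven parallel robots (CDPRs) are controllable when each tension is confined to a prescribed interval. The model is a rigid payload under gravity, pulled by straight massless cables from fixed anchors, without collision or cable-travel constraints. Every pose and velocity can be reached from every other, except in exactly four cases: the cables cannot lift the payload, the anchors lie on a vertical line, the attachment points lie on a Hess axis of the payload, or the anchors lie in a vertical plane and the attachment points in a principal plane. In particular, two generically placed cables that can lift the payload control all six degrees of freedom. The result is used to construct a switched adaptive passivity-based controller for an unknown payload. Given exact state measurements and a bounded, nonsingular, strictly feasible desired trajectory, this controller achieves tracking from every initial state within the tension limits. The only exception is the planar case, in which no controller can do so.

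## I. Introduction

Cable-driven parallel robots (CDPRs) move a payload with cables that can only pull. Seven cables are needed to generate an arbitrary wrench on a rigid body, and even then this is possible only at some poses [1]. Pose tracking controllers are therefore usually analyzed on the premise that the commanded wrench is delivered. A representative example is the adaptive passivity-based controller of Cheah, Hayes, and Caverly [2], which accommodates an unknown payload and several attitude parameterizations. Its analysis presumes that force distribution always succeeds and that the attitude error avoids the singularities of the parameterization. Neither premise holds for arbitrary initial states.

Several methods account for the tension limits. Feasible set points are generated in [3], and the force distribution method of [4] operates beyond the wrench-feasible workspace by accepting a wrench error. Families of dynamically feasible trajectories are constructed in [5] for a class of translational CDPRs. With fewer cables than degrees of freedom (DOFs), swinging motions of a planar robot are planned in [6], and rest-to-rest motions between stable poses are computed from a boundary value problem in [7]. These works provide particular motions and algorithms. They do not determine which states a given CDPR can reach, or whether tracking can be recovered from an arbitrary state.

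This paper answers both questions for straight massless cables, in the absence of collision and cable-travel constraints. The contributions are 1) a necessary and sufficient condition for controllability on the whole 12-dimensional state space, for any number of cables, geometry, inertia, and tension intervals (Theorem 1), and 2) a necessary and sufficient condition for global adaptive tracking of a bounded, nonsingular, strictly feasible trajectory with exact state measurements (Theorem 2). The first condition is checked by inspecting the design. It also holds for massless elastic cables with winch inertia and unconstrained motor torques. Under the same condition, exact rest-to-rest motions exist in an arbitrarily thin tube around any path of stable equilibria, even with as few as two cables.

The passage from recurrence and a Lie algebra rank condition to controllability is due to Bonnard [8]. Crouch [9] used it to classify controllable spacecraft with body-fixed torques. His obstruction for two torques, like one of those found here, is the invariant relation of Hess [10], which is also known to survive vibration of the suspension point [11]. The Poisson bracket form of the rank condition follows [12], and the operations on pose functions used below are versions of the symmetric products of [13].

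The main difficulty for a CDPR is that the cable wrenches depend on the pose, while the rank condition must be verified at every state of every design. This is done by showing that the translational and rotational parts of free flight may be treated as independent flows. The first is polynomial in time and the second is asymptotically almost periodic, so no algebraic identity can couple them. After this separation, the brackets can be computed by hand.

Section II collects notation and the model. Controllability is established in Section III and adaptive tracking in Section IV. Section V applies the results to the robot of [2], and Section VI concludes.

## II. Preliminaries

### A. Notation, Definitions and Theorems

The identity matrix is $\mathbf 1$, and $b^\times$ is the matrix with $b^\times y=b\times y$. The Hamiltonian vector field of a function $G$ is $X_G$, and its flow is called the flow of $G$. The Poisson bracket $\{F,G\}$ is the derivative of $F$ along $X_G$. The *rank* of a set of functions at a point is the dimension of the span of their differentials there. A family of vector fields is *bracket generating* if its Lie algebra spans every tangent space.

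The following standard results are used [14, Chs. 2–3].

- **Orbit theorem.** The set reached from a point by following a family of analytic vector fields, forward and backward in time, is a connected immersed analytic submanifold, called an orbit.
- **Chow's theorem.** A bracket-generating family on a connected manifold has a single orbit.
- **Krener's theorem.** Consider a bracket-generating family on a $d$-dimensional manifold. From any point, one can follow $d$ fields of the family for arbitrarily short positive durations so that the map from durations to endpoint has rank $d$. In particular, every forward reachable set lies in the closure of its interior.

**Lemma 1.** Let $\mathcal F$ be a vector space of analytic functions and $G$ an analytic function with $\{\mathcal F,G\}\subset\mathcal F$. The flow $\Phi_t$ of $G$ preserves the rank of $\mathcal F$. If all members of $\mathcal F$ agree at $x$ and $x'$, then they agree at $\Phi_t(x)$ and $\Phi_t(x')$.

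*Proof.* Let $\xi$ be a tangent vector at $x$ annihilated by all differentials of $\mathcal F$. For $F\in\mathcal F$, the analytic function $t\mapsto d(F\circ\Phi_t)\xi$ has a vanishing Taylor series at $t=0$, so it is zero. Thus $d\Phi_t$ maps the common kernel at $x$ into that at $\Phi_t(x)$. Reversing time gives equality of the ranks. The same argument applies to $F(\Phi_t(x))-F(\Phi_t(x'))$. ∎

### B. CDPR Kinematics and Dynamics

The payload has mass $m_p>0$ and inertia $I_p=I_p^{\mathsf T}>0$ about its center of mass, and $A=I_p^{-1}$. Its pose is $\rho=(r,C)$, where $r$ is the position of the center of mass and $C\in SO(3)$ is the direction cosine matrix (DCM) from the inertial frame to the payload frame. Its velocity is $\nu=(v,\omega)$, with $\dot r=v$ and $\dot C=-\omega^\times C$. The upward unit vector is $e$, and gravity is $-ge$ with $g>0$.

Cable $i\in\{1,\dots,m\}$ joins the anchor $a_i$, resolved in the inertial frame, to the attachment point $b_i$, measured from the center of mass and resolved in the payload frame. Define

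$$
y_i=C(a_i-r)-b_i,\qquad \ell_i=|y_i|,\qquad \gamma=Ce .
$$

The equations of motion are

$$
m_p\dot v=-m_pge+\sum_i\tau_i\frac{C^{\mathsf T}y_i}{\ell_i},\qquad
I_p\dot\omega+\omega\times I_p\omega=\sum_i\tau_i\frac{b_i\times y_i}{\ell_i}. \tag{1}
$$

This is the payload-dominated model of [2], with the tensions $\tau_i$ as inputs. The two sums form the wrench $\Pi^{\mathsf T}(\rho)\tau$. The tensions are *admissible* if

$$
\tau_i^-\le\tau_i\le\tau_i^+,
$$

where $0\le\tau_i^-<\tau_i^+<\infty$ are given.

The state $x=(\rho,\nu)$ belongs to $\bar{\mathcal X}=\mathbb R^3\times SO(3)\times\mathbb R^6$, and (1) is defined on

$$
\mathcal X=\{x\in\bar{\mathcal X}:\ \ell_i>0\text{ for all }i\}.
$$

This set is connected, since each set $\{\ell_i=0\}$ has codimension three. The CDPR is *controllable* if any state in $\mathcal X$ can be steered to any other by admissible tensions, along a motion in $\mathcal X$.

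With momenta $m_pv$ and $I_p\omega$, the dynamics take the form

$$
\dot x=X_{H_0}+\sum_i\tau_iX_{\ell_i},\qquad H_0=H_T+H_R, \tag{2}
$$

where $H_T=\tfrac12m_p|v|^2+m_pg\,e\cdot r$ and $H_R=\tfrac12\,\omega\cdot I_p\omega$. The flow of $H_T$ is ballistic translation with $(C,\omega)$ frozen. The flow of $H_R$ is torque-free rotation with $(r,v)$ frozen. These two flows commute.

## III. Controllability Analysis

### A. Degenerate Designs

A *principal plane* is a plane through the center of mass that is normal to an eigenvector of $I_p$. A *Hess axis* is a line through the center of mass such that $\xi\cdot A\xi$ has the same value for all unit vectors $\xi$ perpendicular to it. If the principal moments satisfy $I_1<I_2<I_3$, there are two Hess axes, with directions

$$
\Big(\sqrt{I_1^{-1}-I_2^{-1}},\ 0,\ \pm\sqrt{I_2^{-1}-I_3^{-1}}\Big)
$$

in principal coordinates. If exactly two moments coincide, the only Hess axis is the symmetry axis. If all three coincide, every line through the center of mass is one. Thus a Hess axis always exists, and each lies in a principal plane.

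**Definition 1.** A CDPR is *degenerate* if at least one of the following holds.

- **(D1)** $\sum_i\tau_i^+\le m_pg$.
- **(D2)** All anchors lie on one vertical line.
- **(D3)** All attachment points lie on one Hess axis.
- **(D4)** All anchors lie in one vertical plane, and all attachment points lie in one principal plane.

**Lemma 2.** A degenerate CDPR is not controllable.

*Proof.* Under (D1), $e\cdot v$ cannot increase. Under (D2), the angular momentum about the vertical line is conserved.

Under (D3), let $n$ be a unit vector along the axis. Then $A=\alpha\mathbf 1+nc^{\mathsf T}+cn^{\mathsf T}$ for some $\alpha\in\mathbb R$ and $c\in\mathbb R^3$. The cable torques are perpendicular to $n$, so $h=I_p\omega$ satisfies

$$
\tfrac{d}{dt}(n\cdot h)=n\cdot(h\times Ah)=(n\cdot h)\,n\cdot(h\times c).
$$

Hence the set $\{n\cdot h=0\}$ cannot be left.

Under (D4), consider the states at which the principal plane coincides with the vertical plane, $v$ is parallel to it, and $\omega$ is normal to it. At these *planar states*, all forces lie in the plane, all torques are normal to it, and $\omega\times I_p\omega=0$. They therefore form an invariant submanifold for all tensions. ∎

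### B. The Rank Condition

Let $\varphi_i=\tfrac12\ell_i^2$. Define two vector spaces of functions on $\bar{\mathcal X}$, each the smallest with the stated property:

- $\mathcal O$ contains all $\varphi_i$ and is closed under brackets with $H_0$ and all $\varphi_i$.
- $\mathcal O^+$ contains all $\varphi_i$ and is closed under brackets with $H_T$, $H_R$, and all $\varphi_i$.

Their members are polynomials in the entries of $(r,C,v,\omega)$. By the Jacobi identity, the functions $G$ with $\{\mathcal O^+,G\}\subset\mathcal O^+$ form a Lie algebra. It follows that $\mathcal O^+$ is closed under the Poisson bracket.

The space $\mathcal O$ is the one that governs controllability. The larger space $\mathcal O^+$ is easier to analyze and is treated first.

**Lemma 3.** If none of (D2)–(D4) holds, then $\mathcal O^+$ has rank 12 everywhere on $\bar{\mathcal X}$.

*Proof.* Since (D3) fails, some $b_i$ is nonzero. Number the cables so that one of the following applies.

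- *Case A:* $b_1\ne0$ does not lie on a Hess axis.
- *Case B:* $b_1$ and $b_2$ are linearly independent, and each lies on a Hess axis.

*Step 1: Reduction to pose functions.* Describe a variation of the pose by a twist $(u,w)$, with $\delta r=C^{\mathsf T}u$ and $\delta C=-w^\times C$. Then

$$
\delta y_i=-u+(y_i+b_i)\times w,\qquad \delta\gamma=\gamma\times w. \tag{3}
$$

For a function $F$ of the pose, write $\delta F=\nabla_TF\cdot u+\nabla_RF\cdot w$. Define vector fields on the pose space by

$$
T_F:\ (u,w)=(\nabla_TF,\,0),\qquad R_F:\ (u,w)=(0,\,A\nabla_RF).
$$

The functions $m_p\{F,H_T\}$ and $\{F,H_R\}$ are linear in the momenta, and their flows are the cotangent lifts of the flows of $T_F$ and $R_F$.

Let $\mathcal G$ consist of the members of $\mathcal O^+$ that depend only on the pose. For $F,G\in\mathcal G$, the derivatives

$$
T_FG=m_p\{G,\{F,H_T\}\},\qquad R_FG=\{G,\{F,H_R\}\}
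$$

belong to $\mathcal G$.

The third derivative of $\varphi_i$ along the flow of $H_T$ is $-3g\,e\cdot v$, so $e\cdot v\in\mathcal O^+$. Consequently,

$$
\psi_i:=y_i\cdot\gamma=-\{\varphi_i,\,m_pe\cdot v\}\in\mathcal G .
$$

By (3), the available fields include

$$
\begin{aligned}
T_{\varphi_i}&:\ u=-y_i, & R_{\varphi_i}&:\ w=A(y_i\times b_i),\\
T_{\psi_i}&:\ u=-\gamma, & R_{\psi_i}&:\ w=A(\gamma\times b_i).
\end{aligned} \tag{4}
$$

If $\mathcal G$ has rank 6 at a pose, then the functions $F$ and $\{F,H_0\}$, $F\in\mathcal G$, have rank 12 at every state over that pose. Suppose, for a contradiction, that $\mathcal O^+$ has rank less than 12 at some state. Let $\mathcal N$ be the orbit of its pose under all the fields $T_F$ and $R_F$, $F\in\mathcal G$. Applying Lemma 1 to the cotangent lifts shows that

$$
\mathcal G\text{ has rank less than 6 at every pose in }\mathcal N. \tag{5}
$$

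*Step 2: For every unit vector $n$, the function $n\cdot\gamma$ is not identically zero on $\mathcal N$.* First, $\gamma$ is not constant on $\mathcal N$. If it were, $R_{\psi_i}$ would give $A(\gamma\times b_i)\parallel\gamma$. Taking the inner product with $\gamma\times b_i$ yields $b_i\parallel\gamma$ for all $i$. Similarly, $R_{\varphi_1}$ gives $A(y_1\times b_1)\parallel b_1$, so $y_1\parallel\gamma$ on $\mathcal N$. Differentiating this along $T_{\varphi_j}$ gives $y_j\parallel\gamma$ for all $j$. Every $a_j-r$ is then vertical, which is (D2).

Now suppose $n\cdot\gamma=0$ on $\mathcal N$. Since $\mathcal N$ is connected, $\xi=n\times\gamma$ covers an arc of the unit circle in $n^\perp$. Each angular velocity in (4) must satisfy $n\cdot(\gamma\times w)=\xi\cdot w=0$. Using

$$
\gamma\times b_i=(b_i\cdot\xi)n-(b_i\cdot n)\xi,
$$

the condition for $R_{\psi_i}$ becomes

$$
(b_i\cdot\xi)(\xi\cdot An)=(b_i\cdot n)(\xi\cdot A\xi). \tag{6}
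$$

Both sides are quadratic forms in $\xi$, so (6) holds on all of $n^\perp$. A nonzero $\xi\in n^\perp$ perpendicular to $b_i$ gives $b_i\cdot n=0$. Since $b_1\neq0$, (6) then gives $\xi\cdot An=0$ for all $\xi\in n^\perp$. Thus $n^\perp$ is a principal plane containing all attachment points.

The component of $y_1\times b_1$ in $n^\perp$ is $(n\cdot y_1)\,n\times b_1$, so the condition for $R_{\varphi_1}$ is

$$
(n\cdot y_1)\ \xi\cdot A(n\times b_1)=0 .
$$

The second factor is not identically zero, because $A(n\times b_1)$ is a nonzero vector in $n^\perp$. By analyticity, $n\cdot y_1=0$ on $\mathcal N$. Differentiating along $T_{\varphi_j}$ gives $n\cdot y_j=0$ for all $j$. All anchors therefore lie in the plane through $r$ with horizontal normal $C^{\mathsf T}n$. This is (D4), which proves the claim.

Since $\mathcal N$ is a connected analytic manifold, it follows that any finite list of nonzero linear forms in $\gamma$ is simultaneously nonzero at some pose in $\mathcal N$.

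*Step 3: Five independent functions.* It is shown next that $\mathcal N$ contains a pose at which

1. $\mathcal G$ contains three functions $y_1\cdot c_k(\gamma)$ with $c_0,c_1,c_2$ linearly independent, and
2. $\mathcal G$ contains two functions of $\gamma$ alone that are local coordinates on the unit sphere.

Let $B_{ij}=-b_i^\times Ab_j^\times$. From (4),

$$
R_{\psi_j}\varphi_1=y_1\cdot B_{1j}\gamma\in\mathcal G,\qquad R_{\psi_i}\psi_i=\gamma\cdot B_{ii}\gamma\in\mathcal G. \tag{7}
$$

For $b_i\ne0$, the symmetric matrix $B_{ii}$ has kernel $\mathbb Rb_i$. Its two positive eigenvalues coincide exactly when $b_i$ lies on a Hess axis.

In Case A, $B=B_{11}$ has three distinct eigenvalues. With $w=A(y_1\times b_1)$, one has $b_1\times w=By_1$, and (3) gives

$$
F:=R_{\varphi_1}(y_1\cdot B\gamma)=y_1\cdot B^2\gamma+\big[(y_1\times w)\cdot B\gamma+y_1\cdot B(\gamma\times w)\big].
$$

The bracketed term is homogeneous of degree two in $y_1$. The field $T_{\varphi_1}$ has $\delta y_1=y_1$ and $\delta\gamma=0$, so it multiplies each homogeneous term by its degree. Hence

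$$
2F-T_{\varphi_1}F=y_1\cdot B^2\gamma\in\mathcal G .
$$

Take $c_k=B^k\gamma$. These vectors are independent whenever $\gamma$ has a nonzero component along each eigenvector of $B$, and Step 2 provides such a pose. Applying $T_{\psi_1}$ shows that $\gamma\cdot B\gamma$ and $\gamma\cdot B^2\gamma$ belong to $\mathcal G$. A tangent vector to the sphere annihilated by their differentials is perpendicular to $\gamma$, $B\gamma$, and $B^2\gamma$, and is therefore zero.

In Case B, use Step 2 to choose a pose at which

$$
b_1\cdot\gamma,\qquad b_2\cdot\gamma,\qquad (b_1\times b_2)\cdot\gamma,\qquad (I_pb_1)\cdot\gamma
$$

are all nonzero. For $i=1,2$, one has $\gamma\cdot B_{ii}\gamma=\alpha_i(|b_i|^2-(b_i\cdot\gamma)^2)$ with $\alpha_i>0$, which gives property 2. Take $c_0=\gamma$ and

$$
c_j=B_{1j}\gamma=b_1\times A(\gamma\times b_j),\qquad j=1,2.
$$

The vectors $A(\gamma\times b_j)$ span the plane $A\gamma^\perp$. This plane does not contain $b_1$, since $(I_pb_1)\cdot\gamma\ne0$. Thus $c_1$ and $c_2$ span $b_1^\perp$, which does not contain $c_0$. This gives property 1.

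*Step 4: The sixth function.* Properties 1 and 2 depend only on the attitude. The fields $T_F$ with $F=y_1\cdot c_k$ are translations in three independent directions, so $\mathcal N$ contains every pose with that attitude.

Since (D2) fails, there is a cable $j$ with $d=(C(a_j-a_1))\times\gamma\neq0$. Choose $r$ so that $y_j\cdot d\ne0$, and let $(u,w)$ be a twist at this pose annihilated by all differentials of $\mathcal G$. Property 2 gives $\delta\gamma=0$, so $w=\beta\gamma$ for a scalar $\beta$. Property 1 gives $\delta y_1=0$. By (3), $\delta y_j=\beta d$, and so

$$
0=\delta\varphi_j=\beta\,y_j\cdot d .
$$

Hence $w=0$, and then $u=0$. Thus $\mathcal G$ has rank 6 at a pose in $\mathcal N$, contradicting (5). ∎

The next lemma allows translation and rotation to be separated. It plays the role that the Jordan decomposition plays for linear flows. Here, an *algebraic set* is the common zero set of a family of polynomials in the entries of the states.

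**Lemma 4.** Let $\mathcal E$ be an algebraic subset of $\bar{\mathcal X}$ or $\bar{\mathcal X}\times\bar{\mathcal X}$, with flows acting simultaneously on both factors in the second case. If $\mathcal E$ is invariant under the flow of $H_0$, then it is invariant under the flows of $H_T$ and $H_R$ separately.

*Proof.* Let $\mathcal C$ be the class of functions that, for all $t$ larger than some $T$, have an expansion

$$
\sum_{j\ge0}\exp(-\kappa_jt)\,\alpha_j(t),\qquad \sum_{j\ge0}\exp(-\kappa_jT)\,\|\alpha_j\|_\infty<\infty, \tag{8}
$$

where $0\le\kappa_0<\kappa_1<\cdots\to\infty$ and each $\alpha_j$ is almost periodic. This class is closed under sums and products.

The entries of $C(t)$ and $\omega(t)$ belong to $\mathcal C$ for every torque-free rotation. To see this, recall that a solution of Euler's equations is constant, periodic, or a separatrix.

If $\omega$ is constant or periodic, then $C(t+T_0)=C(t)\exp(T_0K)$ for some $T_0>0$ and skew-symmetric $K$. Thus $C(t)\exp(-tK)$ is periodic, and $C$ is almost periodic.

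On a separatrix, the principal components of $\omega$ are multiples of $\operatorname{sech}\lambda(t-t_0)$ and $\tanh\lambda(t-t_0)$, with $\lambda>0$. Hence $\omega$ is analytic in $z=\exp(-\lambda t)$ near $z=0$, where it has a value $\omega_\infty$. Poisson's equation becomes

$$
\lambda z\,\frac{dC}{dz}=\omega(z)^\times C .
$$

The eigenvalues of $\omega_\infty^\times/\lambda$ are imaginary, so no two differ by a positive integer. The theorem on nonresonant regular singular points [15, Ch. 4] then gives

$$
C(t)=S(z)\exp(-t\omega_\infty^\times)\,C_*,
$$

with $S$ analytic near $0$ and $C_*$ constant. This has the form (8).

Now let $G$ be a polynomial vanishing on $\mathcal E$, and fix $x\in\mathcal E$. Write $\Phi^T$ and $\Phi^R$ for the flows of $H_T$ and $H_R$. Since $\Phi^T_s$ is polynomial in $s$,

$$
G\big(\Phi^T_s\Phi^R_t(x)\big)=\sum_{k=0}^{N}s^kf_k(t),
$$

where each $f_k$ is analytic on $\mathbb R$ and belongs to $\mathcal C$. Invariance under the flow of $H_0$ gives $\sum_kt^kf_k(t)=0$.

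Expand the $f_k$ using a common sequence of exponents, with coefficients $\alpha_{kj}$. Suppose some coefficient is nonzero. Take the smallest $j$ for which this occurs, and then the largest $k$ with $\alpha_{kj}\neq0$. Multiplying the identity by $t^{-k}\exp(\kappa_jt)$ shows that $\alpha_{kj}(t)\to0$ as $t\to\infty$. This is impossible for a nonzero almost periodic function.

All $f_k$ therefore vanish for large $t$, and for all $t$ by analyticity. Thus $\Phi^T_s\Phi^R_t(x)\in\mathcal E$ for all $s$ and $t$. ∎

**Lemma 5.** If none of (D2)–(D4) holds, then $\mathcal O$ has rank 12 everywhere on $\bar{\mathcal X}$.

*Proof.* Consider the algebraic sets

$$
\mathcal Z=\{x:\ \mathcal O\text{ has rank less than 12 at }x\},
$$

$$
\mathcal E=\{(x,x'):\ F(x)=F(x')\text{ for all }F\in\mathcal O\}.
$$

By Lemma 1, both are invariant under the flows of $H_0$ and the $\varphi_i$. By Lemma 4, both are invariant under the flows of $H_T$ and $H_R$.

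Differentiating along these flows shows that every member of $\mathcal O^+$ agrees on each pair in $\mathcal E$. By Lemma 3, every state therefore has a neighborhood in which $\mathcal O$ separates points. If the maximal rank of $\mathcal O$ were less than 12, the constant rank theorem would give a nonconstant curve, through a point of maximal rank, on which all of $\mathcal O$ is constant. Hence $\mathcal Z\ne\bar{\mathcal X}$.

By Lemma 3, the fields $X_{H_T}$, $X_{H_R}$, and $X_{\varphi_i}$ are bracket generating, so they have a single orbit. The proper invariant subset $\mathcal Z$ must be empty. ∎

### C. Controllability with Bounded Tensions

Lemma 5 is transferred to the physical inputs as follows. Let

$$
Y=X_{H_0}+\sum_i\tau_i^0(x)X_{\ell_i}
$$

for a smooth tension law $\tau^0$. Add a clock variable, and consider the fields

$$
\partial_t+Y+\sum_i\zeta_iX_{\ell_i},\qquad |\zeta_i|<\varepsilon, \tag{9}
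$$

on $\mathcal X\times\mathbb R$, with constant $\zeta$. The combinations of their iterated brackets with smooth coefficients form a Lie algebra. It contains $X_{\ell_i}$, and hence $X_{\varphi_i}=\ell_iX_{\ell_i}$ and $\partial_t+X_{H_0}$. It therefore contains $X_F$ for every $F\in\mathcal O$. Under the hypothesis of Lemma 5, the family (9) is thus bracket generating for every $\varepsilon>0$, both with and without the clock.

The following lemma adapts the recurrence argument of [8] to incomplete flows and confined motions.

**Lemma 6.** Suppose none of (D2)–(D4) holds. Let $\Psi$ be a polynomial in $\ell=(\ell_1,\dots,\ell_m)$, and let $\Omega$ be a bounded connected component of

$$
\{x\in\mathcal X:\ H_0+\Psi(\ell)<c\}.
$$

For every $\varepsilon>0$, any state of $\Omega$ can be steered to any other, within $\Omega$, by tensions $\tau=\nabla\Psi(\ell)+\zeta$ with $\zeta$ piecewise constant and $|\zeta_i|<\varepsilon$.

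*Proof.* The field $Y=X_{H_0+\Psi}$ preserves $H_0+\Psi$ and the Liouville volume. A trajectory starting in $\Omega$ stays there, and can end only if some $\ell_i$ tends to zero.

Almost no trajectory ends. Indeed, $|\dot\ell_i|\le L$ on $\Omega$ for some $L$. A trajectory ending before time $T$ lies in $\{\min_i\ell_i\le L\eta\}$ at one of the times $0,\eta,2\eta,\dots\le T$. This subset of $\Omega$ has volume $O(\eta^3)$. The corresponding initial states thus have volume at most $(1+T/\eta)\,O(\eta^3)$, which tends to zero with $\eta$. The same holds in backward time. By Poincaré's recurrence theorem, recurrent states of $Y$ are dense in $\Omega$.

Let $\mathcal R$ be the set reachable within $\Omega$ from a given state, and let $\bar{\mathcal R}$ be its closure in $\Omega$. This closure is forward invariant under $Y$ and $Y\pm\tfrac\varepsilon2X_{\ell_i}$.

It is also forward invariant under $-Y$. To see this, let $\Phi$ be the flow of $Y$, and suppose $x\in\bar{\mathcal R}$ and $\Phi_{-s}(x)$ is defined. By Krener's theorem, $x$ is a limit of recurrent states $x_k\in\mathcal R$. For large $k$, the state $\Phi_{-s}(x_k)$ is defined and lies in the closure of the forward trajectory of $x_k$. Hence $\Phi_{-s}(x)\in\bar{\mathcal R}$.

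Alternating rapidly between the flows of $Y\pm\tfrac\varepsilon2X_{\ell_i}$ and $-Y$ shows that $\bar{\mathcal R}$ is invariant under $\pm X_{\ell_i}$. Chow's theorem gives $\bar{\mathcal R}=\Omega$. Finally, by Krener's theorem in reverse time, the set of states that can be steered to a given target has nonempty interior. It therefore meets $\mathcal R$. ∎

**Theorem 1.** The CDPR (1) is controllable if and only if it is not degenerate. In that case, for every $x_0\in\mathcal X$ and compact $\mathcal K\subset\mathcal X$, there is a $T_*$ such that every state of $\mathcal K$ can be reached from $x_0$ at every prescribed time $T\ge T_*$. The tensions can be taken piecewise constant and strictly within their limits.

*Proof.* Necessity is Lemma 2. For sufficiency, choose $\tau^*$ strictly within the limits with $\sum_i\tau_i^*>m_pg$, and let $\Psi=\tau^*\cdot\ell$. Then

$$
m_pg\,e\cdot r+\Psi\ \ge\ \Big(\sum_i\tau_i^*-m_pg\Big)|r|-\text{const},
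$$

so all sublevel sets of $H_0+\Psi$ are bounded. Any two states are joined by a path in $\mathcal X$, and hence lie in one component of some sublevel set. Lemma 6 with small $\varepsilon$ proves controllability with the stated tensions.

Krener's theorem applied to (9) gives a state that is reachable from $x_0$ at every time in some open interval. Returning from that state to $x_0$ produces loops at $x_0$ whose durations fill an open interval. Concatenating them gives loops of every sufficiently large duration.

Krener's theorem also gives an open set $\mathcal U$ reachable from $x_0$ in time less than one. An input steering a point of $\mathcal U$ to $x_1\in\mathcal K$ carries a neighborhood of that point onto a neighborhood of $x_1$. By compactness, all of $\mathcal K$ is reachable within a bounded time. Preceding these motions with loops gives every sufficiently large arrival time. ∎

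A single cable always satisfies (D2). Two anchors always lie in a vertical plane, and every Hess axis lies in a principal plane. A two-cable robot is therefore controllable exactly when $\tau_1^++\tau_2^+>m_pg$, its anchors are not on a vertical line, and its attachment points are not in a common principal plane.

The motions in Theorem 1 may involve large excursions. These can be avoided between stable equilibria. Following the constrained stability criterion of [16], call $(\rho^*,\tau^*)$ a *stable equilibrium* if

- all cable lengths are positive and $\tau^*$ is strictly within the limits, and
- $m_pg\,e\cdot r+\tau^*\cdot\ell$ has a critical point at $\rho^*$, with Hessian positive definite on $\ker d\ell$.

**Corollary 1.** Consider a nondegenerate CDPR and a continuous path $(\rho_\sigma,\tau_\sigma)$, $0\le\sigma\le1$, of stable equilibria. For every $\varepsilon>0$, there is an admissible finite-time motion from rest at $\rho_0$ to rest at $\rho_1$ along which $(\rho,\nu,\tau)$ stays within $\varepsilon$ of the path $(\rho_\sigma,0,\tau_\sigma)$.

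*Proof.* For each $\sigma$, take

$$
\Psi_\sigma=\tau_\sigma\cdot\ell+\tfrac k2\,|\ell-\ell(\rho_\sigma)|^2 .
$$

The quadratic term adds $k\,d\ell^{\mathsf T}d\ell$ to the Hessian. For large $k$, the function $H_0+\Psi_\sigma$ therefore has a nondegenerate local minimum at $(\rho_\sigma,0)$. This state has arbitrarily small neighborhoods $\Omega_\sigma$ of the kind in Lemma 6, on which $\nabla\Psi_\sigma$ is arbitrarily close to $\tau_\sigma$. A finite chain of overlapping sets $\Omega_\sigma$ joins the endpoints. Apply Lemma 6 in each, with sufficiently small $\zeta$. ∎

Axial elasticity and winch inertia can also be included. Let $\lambda_i>0$ be the unstretched length paid out, and supplement (1) with

$$
\tau_i=k_i\Big(\frac{\ell_i}{\lambda_i}-1\Big),\qquad J_i\ddot\lambda_i=\tau_i-\tau_i^{\rm w}. \tag{10}
$$

Here $k_i,J_i>0$, and the inputs $\tau_i^{\rm w}$, which are the motor torques divided by the winch radii, are unconstrained.

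**Corollary 2.** On the set of states with $x\in\mathcal X$ and $\tau_i^-<\tau_i<\tau_i^+$, the system (1), (10) is controllable if and only if the CDPR is not degenerate.

*Proof.* Necessity is Lemma 2. For sufficiency, use $(x,\tau,\dot\tau)$ as coordinates. Any smooth tension history determines $\lambda$ and $\tau^{\rm w}$ through (10). It is thus enough to steer (1) with smooth tensions whose values and rates are prescribed at both ends. This is done by the smoothing argument of [17].

Choose short smooth initial and final tension arcs with the prescribed data. After the initial arc, apply 12 constant tensions furnished by Krener's theorem. Then use Theorem 1 to reach the state from which the final arc leads to the target. The endpoint of the whole motion is a local diffeomorphism as a function of the 12 durations.

Replace each jump in tension by a smooth interpolation of length $\eta$. As $\eta\to0$, the resulting continuous endpoint maps converge uniformly to the original one on a small ball of durations. By invariance of the Brouwer degree, the target is still attained for small $\eta$. ∎

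## IV. Control Formulation and Stability Analysis

The geometry and tension limits are now assumed known, and the state is measured exactly. The vector $\theta\in\mathbb R^7$, which contains $m_p$ and the entries of $I_p$, is unknown. Write (1) as

$$
M\dot\nu+D(\omega)\nu+f_g=f,\qquad f=\Pi^{\mathsf T}(\rho)\tau, \tag{11}
$$

where $M=\operatorname{diag}\{m_p\mathbf 1,I_p\}$, $D=\operatorname{diag}\{0,-(I_p\omega)^\times\}$, and $f_g=(m_pge,0)$. The matrix $D$ is skew-symmetric, and the left side is linear in $\theta$.

**Assumption 1.** The parameter $\theta$ lies in a known compact convex set $\Theta\subset\{m_p>0,\ I_p>0\}$. The desired pose is known for all $t\ge0$ and is twice continuously differentiable, with $\dot\nu_d$ bounded. The desired state $x_d(t)$ stays in a compact set $\mathcal K\subset\mathcal X$ on which $\Pi$ has rank 6. For some $\mu>0$, the wrench it requires is produced, for every $t$ and every parameter in $\Theta$, by tensions in $[\tau_i^-+\mu,\ \tau_i^+-\mu]$.

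By linearity, the parameters for which a given trajectory is feasible with margin $\mu$ form a closed convex set. Any compact convex prior set of payloads can be intersected with it. The last requirement therefore asks only for a known margin for the true payload.

### A. Adaptive Passivity-Based Tracking Mode

The tracking mode is the controller of [2], which builds on [18], with the parameter estimate projected onto $\Theta$.

Let $\tilde C=CC_d^{\mathsf T}$, and let $\chi$ be any smooth chart of $SO(3)$ near the identity with $\chi(\mathbf 1)=0$. Examples are the rotation vector, the vector part of the quaternion, and the antisymmetric part of the DCM. Define

$$
\tilde p=(r-r_d,\ \chi(\tilde C)),\qquad \bar\nu_d=(v_d,\ \tilde C\omega_d).
$$

Since $\dot{\tilde C}=-(\omega-\tilde C\omega_d)^\times\tilde C$, there is a smooth invertible matrix $P(\tilde p)$ with $\nu-\bar\nu_d=P\dot{\tilde p}$. For $\Lambda=\Lambda^{\mathsf T}>0$, set

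$$
s=\dot{\tilde p}+\Lambda\tilde p,\qquad \nu_r=\bar\nu_d-P\Lambda\tilde p,\qquad \tilde\nu_r=\nu-\nu_r=Ps .
$$

The regressor $W$ is defined by $W\theta=M\dot\nu_r+D(\omega)\nu_r+f_g$. It depends only on the state and the desired trajectory. The control law is

$$
f=W\hat\theta-P^{-\mathsf T}C_cx_c,\qquad
\dot x_c=A_cx_c+B_cs,\qquad
\dot{\hat\theta}\in-\upsilon W^{\mathsf T}\tilde\nu_r-N_\Theta(\hat\theta), \tag{12}
$$

where $\upsilon>0$ and $N_\Theta$ is the normal cone of $\Theta$.

The feedback controller is any strictly positive real system with $B_c$ of full column rank, in the sense that

$$
P_cA_c+A_c^{\mathsf T}P_c=-Q_c,\qquad P_cB_c=C_c^{\mathsf T}
$$

for some symmetric $P_c,Q_c>0$. The applied tension is the admissible solution of $\Pi^{\mathsf T}\tau=f$ of least norm.

**Lemma 7.** Under Assumption 1, there are $\delta,\upsilon_0>0$ with the following property. Let $\upsilon\ge\upsilon_0$ and $\theta\in\Theta$. Start (12) at any time $t_0$, with $x_c(t_0)=0$, $\hat\theta(t_0)\in\Theta$, and $x(t_0)$ within $\delta$ of $x_d(t_0)$. Then the state stays in $\mathcal X$, the attitude error stays in the chart, admissible tensions exist at all times, and $\tilde p\to0$ and $\nu-\nu_d\to0$.

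*Proof.* When $(\tilde p,s,x_c)=0$, the commanded wrench is the one required by the desired trajectory for the payload $\hat\theta$. It is feasible with margin $\mu$. Moreover, $\Pi^{\mathsf T}$ has a bounded right inverse near $\mathcal K$. By uniform continuity, there is an $\varepsilon>0$ such that

$$
|\tilde p|,\ |s|,\ |x_c|\le\varepsilon \tag{13}
$$

implies that $x\in\mathcal X$, the chart is valid, and $f$ is feasible, for all $t$ and $\hat\theta\in\Theta$.

In this region the closed loop is a Lipschitz perturbation of a normal-cone inclusion. It therefore has a unique solution, with $\hat\theta\in\Theta$ [19]. With $\tilde\theta=\hat\theta-\theta$, the error dynamics are

$$
M\dot{\tilde\nu}_r+D\tilde\nu_r=W\tilde\theta-P^{-\mathsf T}C_cx_c . \tag{14}
$$

Consider

$$
V=\tfrac12\tilde\nu_r^{\mathsf T}M\tilde\nu_r+\tfrac1{2\upsilon}|\tilde\theta|^2+\tfrac12x_c^{\mathsf T}P_cx_c .
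$$

Every element of $N_\Theta(\hat\theta)$ has a nonnegative inner product with $\tilde\theta$. Hence (12) and (14) give

$$
\dot V\le-\tfrac12x_c^{\mathsf T}Q_cx_c .
$$

Initially, $V=O(\delta^2+\upsilon^{-1})$, uniformly over $\Theta$ and $t_0$. Thus $s$ and $x_c$ are $O(\delta+\upsilon^{-1/2})$ as long as (13) holds. The same bound holds for $\tilde p$, since $\dot{\tilde p}=-\Lambda\tilde p+s$. For small $\delta$ and large $\upsilon_0$, the boundary of (13) is never reached.

It follows that $x_c\in\mathcal L_2$ with bounded derivative, so $x_c\to0$. By (14), $\dot s$ is bounded, and hence so is $\ddot x_c$. Barbalat's lemma gives $\dot x_c\to0$. Then $B_cs\to0$, so $s\to0$. Finally, $\tilde p\to0$ and $\dot{\tilde p}\to0$, which gives $\nu-\nu_d\to0$. ∎

### B. Capture Mode and Global Tracking

The payload must first be brought within $\delta$ of the desired trajectory. The capture mode does this by discarding models that contradict the data, as in unfalsified control [20]. Its termination follows from a dimension count of the kind used in [21], and requires no excitation condition.

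Let $\mathcal S(t)\subset\mathbb R^7$ be the set of parameters for which the recorded state and tensions satisfy the integrated form of (11) throughout $[0,t]$. These sets are affine, decrease with $t$, and contain $\theta$. An attempt starting at time $t_k$ proceeds as follows.

1. Choose $\hat\theta_k\in\Theta\cap\mathcal S(t_k)$.
2. Choose $T_k>t_k$ and admissible tensions that steer the model with parameter $\hat\theta_k$ from $x(t_k)$ to $x_d(T_k)$ at time $T_k$.
3. Choose $\delta_k\in(0,\delta]$ so that the closed $\delta_k$-neighborhood of the predicted path lies in $\mathcal X$, and apply the planned tensions.
4. If the distance between the measured and predicted states reaches $\delta_k$, start a new attempt. Otherwise, switch permanently to (12) at time $T_k$, with $x_c=0$ and $\hat\theta=\hat\theta_k$.

**Theorem 2.** Under Assumption 1, the following are equivalent.

1. There is a causal state-feedback controller, independent of $\theta$, that for every $\theta\in\Theta$ and $x(0)\in\mathcal X$ keeps the state in $\mathcal X$, keeps the tensions admissible, and drives the pose and velocity tracking errors to zero.
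2. No payload in $\Theta$ satisfies (D4).

When statement 2 holds, the controller above with $\upsilon\ge\upsilon_0$ succeeds and makes at most eight attempts. In particular, this is the case whenever the anchors do not lie in a vertical plane.

*Proof.* Suppose a payload in $\Theta$ satisfies (D4). At its planar states all cables are coplanar, so $\Pi$ has rank at most 3. The closed set of planar states is therefore at a positive distance from $\mathcal K$. Since that set cannot be left, tracking from it is impossible.

Conversely, suppose statement 2 holds. Under (D2) or (D3), the cables exert no moment about a certain line, which contradicts $\operatorname{rank}\Pi=6$. Under (D1), feasibility with margin $\mu$ gives $e\cdot\dot v_d\le-m\mu/m_p$, which contradicts boundedness of $v_d$. Every payload in $\Theta$ thus gives a nondegenerate CDPR. Theorem 1, applied with the compact set $\mathcal K$, provides the plan in step 2. Step 3 keeps the true state in a compact subset of $\mathcal X$ during each attempt.

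Suppose an attempt is interrupted at time $t_{k+1}$. If $\hat\theta_k$ belonged to $\mathcal S(t_{k+1})$, the measured and predicted motions would solve the same initial value problem and would coincide. Hence $\hat\theta_k\notin\mathcal S(t_{k+1})$, and

$$
\dim\mathcal S(t_{k+1})<\dim\mathcal S(t_k).
$$

This can happen at most seven times. An uninterrupted attempt ends within $\delta$ of the desired state, and Lemma 7 applies. ∎

## V. CDPR Example

The eight-cable CDPR of [2, Tables I and II] has $m_p=6.75$ kg, $I_p=\operatorname{diag}\{15.8,\,5.2,\,14.7\}$ g·m², and tension limits of 7.9 N and 3937 N. Its anchors are the corners of a box. Its attachment points have the form $(\pm3,\pm7.5,-3.75)$ cm or $(\pm1.5,\pm7.5,3.75)$ cm.

The principal moments are distinct, and no attachment point has a zero coordinate. Conditions (D3) and (D4) therefore fail for every nonempty subset of the cables. So does (D1), as the payload weighs about 66 N. Condition (D2) holds only for single cables and for the pairs $\{1,6\}$, $\{2,7\}$, $\{3,5\}$, and $\{4,8\}$.

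By Theorem 1, the ideal model of this robot remains controllable with any three of its cables, and with exactly 24 of the 28 pairs. With all eight cables, it remains controllable if each tension is restricted to an arbitrarily small interval about the 59 N pretension used in [2]. Since the eight anchors are not coplanar, Theorem 2 gives tracking from every initial state for any desired trajectory and parameter set satisfying Assumption 1.

## VI. Conclusion

Four explicit degeneracies were shown to be the only obstructions to controllability of a CDPR with a rigid payload, straight massless cables, and bounded tensions. For bounded, nonsingular, strictly feasible trajectories and exact state measurements, only the planar degeneracy obstructs global adaptive tracking.

The proofs establish that the steering motions exist, but give neither a bound on their duration nor an efficient planner. Collision avoidance follows only in the confined setting of Corollary 1, for a path with positive clearance. Distributed cable mass and robustness of the capture mode to measurement noise remain to be addressed.
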